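# Optimal convergence rates for bilevel pseudomonotone variational inequality problems, up to a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Li and Qin proved strong convergence, without a rate, of an inertial extragradient algorithm for bilevel pseudomonotone variational inequalities with Lipschitz mappings and a strongly monotone upper level. We make this theorem quantitative. Under weaker assumptions on the problem, we bound the distance from every iterate to the solution. This is done for their algorithm with suitable parameters and, with explicit constants, for a single-projection algorithm that uses only the strong monotonicity constant. Under a Hölder error bound of order $q\ge1$, accuracy $\varepsilon$ is reached in $O(\varepsilon^{-(4q-2)})$ iterations. We then prove that, in infinite dimensions, every deterministic method needs $\Omega(\varepsilon^{-(4q-2)}/\log^2(1/\varepsilon))$ oracle calls in the worst case. For $q=1$, this requires the condition number of the error bound to be at least $200$. The logarithm disappears on the wider class covered by our upper bound. Since $O(\varepsilon^{-2q})$ iterations suffice for a monotone lower level, pseudomonotone problems are strictly harder whenever $q>1$.

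**Keywords** Bilevel variational inequality problem · Pseudomonotone mapping · Extragradient method · Error bound · Oracle complexity

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $A,F:\mathcal H\to\mathcal H$. The variational inequality problem for $A$ is

$$\text{find } y^*\in C \text{ such that } \langle Ay^*,z-y^*\rangle\ge0,\quad\forall z\in C. \tag{VIP}$$

Write $S=\mathrm{VI}(C,A)$ for its solution set. The bilevel problem uses $F$ to select a point of $S$:

$$\text{find } p\in S \text{ such that } \langle Fp,y-p\rangle\ge0,\quad\forall y\in S. \tag{BVIP}$$

A standard approach combines Yamada's hybrid steepest descent method [2] with the projection and contraction step of He [3] or the extragradient step of Tseng [4]; see [5,6]. Tan, Li and Qin [1] proposed an inertial scheme of this type with a non-monotonic step size. Their Theorem 3.1 gives $x_n\to p$ when $S\neq\emptyset$, $F$ is Lipschitz continuous and strongly monotone, and $A$ is Lipschitz continuous, pseudomonotone on $\mathcal H$ and sequentially weakly continuous on $C$. It does not estimate $\|x_n-p\|$.

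Quantitative results exist for neighbouring problems. Körnlein [7] analysed hybrid steepest descent for nonexpansive mappings. Iterative regularization [8] yields gap or residual estimates for hierarchical variational inequalities [9–11], but these works assume a monotone lower level. The closest upper bound is due to Barros, Guigues, Behling and Santos [12], who derived norm rates for Halpern iterations in best approximation problems under a Hölder error bound. The exponent $1/(4q-2)$ below already occurs in that setting. We know of no result that identifies the best possible rate for the problem class of [1].

This paper determines that rate up to a logarithmic factor. The contributions are as follows.

1. We bound $\|x_n-p\|$ by a quantity that tends to zero for every problem covered by [1, Theorem 3.1]. No error bound is assumed (Theorems 3.1 and 3.2).
2. Under an error bound with a general growth function, we obtain an explicit iteration count $N_\varepsilon$ for accuracy $O(\varepsilon)$ (Corollary 3.1).
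3. If $\dim\mathcal H=\infty$, $\varepsilon$ is small and the relevant condition number is at least $200$, deterministic methods need $\Omega(N_\varepsilon/\log^2N_\varepsilon)$ oracle calls for accuracy $\varepsilon/3$ within the class of [1]. They need $\Omega(N_\varepsilon)$ calls under our weaker assumptions (Theorem 4.1).

The main new ingredient is the globally pseudomonotone mapping of Example 4.2.

Section 2 introduces the quantity that governs the rates. The algorithm and the upper bounds are in Sect. 3, and the lower bounds are in Sect. 4. Section 5 records what remains open.

## 2 Preliminaries

A mapping $A$ is *pseudomonotone* on a set if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y$ in that set. We write $P_C$ for the metric projection and $N_C$ for the normal cone. The *residual*

$$r(y):=\operatorname{dist}\big(0,Ay+N_C(y)\big),\qquad y\in C,$$

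vanishes exactly on $S$. We use the following conditions.

- (C1) $C$ is closed and convex, and $S\ne\emptyset$.
- (C2) $A$ is $L$-Lipschitz continuous on $\mathcal H$, and $\langle Ay,y-x\rangle\ge0$ for all $y\in C$ and $x\in S$.
- (C3) $F$ is $L_F$-Lipschitz continuous and $\psi$-strongly monotone on $\mathcal H$.
- (C4) If $y_k\in C$, $y_k\rightharpoonup z$ and $r(y_k)\to0$, then $z\in S$.

The inequality in (C2), used by Solodov and Svaiter [13], follows from pseudomonotonicity. Under (C1)–(C3), Minty's argument gives $S=\{x\in C:\langle Ay,y-x\rangle\ge0\ \forall y\in C\}$. Thus $S$ is closed and convex, and (BVIP) has a unique solution $p$. Put $\kappa=L_F/\psi$, and fix $G>0$ with $\|Fp\|\le\psi G$.

The next lemma is a standard fact (compare [1, Lemma 3.3]). It shows that the assumptions of [1] imply (C1)–(C4).

**Lemma 2.1** *If $A$ is continuous, pseudomonotone and sequentially weakly continuous on $C$, then (C4) holds.*

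*Proof* Take $y_k,z$ as in (C4) and put $c=\limsup_k\langle Ay_k,y_k\rangle$. For $x\in C$ we have $\langle Ay_k,y_k-x\rangle\le r(y_k)\|y_k-x\|$, so $c\le\langle Az,x\rangle$.

Suppose that $\langle Az,z-x\rangle>0$ for some $x\in C$. For small $t\in(0,1)$, the point $x_t=z+t(x-z)$ satisfies $\langle Ax_t,z-x_t\rangle>0$. For large $k$ it follows that $\langle Ax_t,y_k-x_t\rangle>0$, and hence $\langle Ay_k,y_k-x_t\rangle\ge0$. Thus $c\ge\langle Az,x_t\rangle>\langle Az,x\rangle\ge c$, which is impossible. □

For $R\ge0$ define

$$d(R):=\sup_{y\in C}\Big\{\frac2\psi\langle Fp,p-y\rangle-\|y-p\|^2-R\,r(y)\Big\}. \tag{2.1}$$

This adapts the distance functions of regularization theory [14]. Part (i) of Lemma 2.2 is an analogue of Flemming's theorem that variational source conditions always exist [15].

The expression in braces vanishes at $p$ and is at most $2G\|y-p\|-\|y-p\|^2$. Hence $0\le d(R)\le G^2$, and only points with $\|y-p\|\le2G$ matter. By strong monotonicity,

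$$\frac2\psi\langle Fy,y-p\rangle\ge\|y-p\|^2-d(R)-R\,r(y),\qquad\forall y\in C. \tag{2.2}$$

A *growth function* is a function $\varrho$ on $[0,\infty)$ such that $\varrho(0)=0$ and $\varrho(t)/t$ is positive and nondecreasing for $t>0$. The associated error bound is

$$r(y)\ge\varrho(\operatorname{dist}(y,S))\quad\text{for all }y\in C\text{ with }\|y-p\|\le2G. \tag{EB}$$

The *Hölder case* is $\varrho(t)=\mu t^q$ with $\mu>0$ and $q\ge1$. Since $\|y-P_C(y-Ay)\|\le r(y)$, the corresponding bound for the natural residual implies (EB).

**Lemma 2.2** *Let (C1)–(C3) hold.*

*(i) Under (C4), $d(R)\to0$ as $R\to\infty$.*

*(ii) Under (EB), $d\big(2G\Delta/\varrho(\Delta)\big)\le2G\Delta$ for every $\Delta>0$.*

*Proof* (i) The function $d$ is nonincreasing. If its limit is positive, there are $c>0$ and $y_k\in C$ at which the expression in (2.1), with $R=k$, is at least $c$. Then $\|y_k-p\|\le2G$, $r(y_k)\le G^2/k$ and $\langle Fp,p-y_k\rangle\ge c\psi/2$. A weak cluster point $z$ of $\{y_k\}$ lies in $S$ and satisfies $\langle Fp,z-p\rangle<0$. This contradicts (BVIP).

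(ii) Let $y\in C$, $\|y-p\|\le2G$ and $t=\operatorname{dist}(y,S)$. Then $\langle Fp,p-y\rangle\le\langle Fp,P_Sy-y\rangle\le\psi Gt$. If $t\le\Delta$, the expression in (2.1) is at most $2G\Delta$. If $t>\Delta$, then $r(y)\ge t\varrho(\Delta)/\Delta$, so the expression is nonpositive. □

## 3 Main results

Our algorithm applies Tseng's step [4] to a regularized mapping, in the spirit of [8,9]. It adjusts the step by halving and doubling, as in [16]. The regularization is reduced whenever the accepted steps add up to a fixed amount.

---

**Algorithm 3.1** Regularized extragradient algorithm for (BVIP)

**Initialization:** Choose $x_1\in\mathcal H$ and $\beta_0>0$. Put $\beta_j=2^{-j}\beta_0$ and $T_j=A+(\beta_j/\psi)F$ for $j\ge0$. Start with $\sigma_1=1$, stage $j=0$ and clock $t=0$.

**Step 1.** Compute $\chi_n=\sigma_n/\beta_j$ and $y_n=P_C(x_n-\chi_nT_jx_n)$.

**Step 2.** If $\chi_n\|T_jy_n-T_jx_n\|>\frac12\|y_n-x_n\|$, *reject* the step: set $x_{n+1}=x_n$ and $\sigma_{n+1}=\sigma_n/2$.

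**Step 3.** Otherwise *accept* it: set
$$x_{n+1}=y_n-\chi_n(T_jy_n-T_jx_n),\qquad\sigma_{n+1}=\min\{2\sigma_n,1\},\qquad t\leftarrow t+\sigma_n.$$

**Step 4.** If $t\ge12$, set $j\leftarrow j+1$ and $t\leftarrow0$. Pass to iteration $n+1$.

---

**Remark 3.1** Rejected steps count as iterations. Each iteration therefore uses one projection and two values of each mapping. The quantities $L$, $L_F$, $G$, $d$ and $\varrho$ are not inputs.

The estimates are expressed through

$$\Phi(\beta):=\inf_{R\ge0}\big\{d(R)+\beta GR+\beta LR^2+(\kappa\beta R)^2\big\},\qquad \tau_n:=\frac{400L}{n}+\beta_0\,2^{1-n/(400\kappa)}.$$

Let $\Phi_0$ be defined like $\Phi$, but without the term $\beta LR^2$.

**Lemma 3.1** *Let (C1)–(C3) hold. If iteration $n$ belongs to stage $j$, then $1/\chi_n\le4(L+\kappa\beta_j)$ and $\beta_j\le\tau_n$.*

*Proof* Put $m_j=L/\beta_j+\kappa\ge1$, so that $T_j$ is $\beta_jm_j$-Lipschitz continuous. A rejection requires $\sigma_n>1/(2m_j)$. Since $m_j$ increases with $j$, induction gives $\sigma_n\ge1/(4m_j)$. This is the first assertion.

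Consequently, stage $i$ has at most $48m_i+1\le49m_i$ accepted steps. An acceptance at most doubles $\sigma_n$, and a rejection halves it. Before iteration $n$, the rejections therefore outnumber the acceptances by at most $\log_2(4m_j)\le3m_j$. Hence

$$n\le1+98\sum_{i\le j}m_i+3m_j\le200\big(L/\beta_j+\kappa(j+1)\big).$$

Thus $L/\beta_j\ge n/400$ or $j+1\ge n/(400\kappa)$. In both cases $\beta_j\le\tau_n$. □

**Lemma 3.2** *Let (C1)–(C3) hold, and let iteration $n$ be accepted in stage $j$. Then*

$$\|x_{n+1}-p\|^2\le\Big(1-\frac{\sigma_n}4\Big)\|x_n-p\|^2+10\sigma_n\Phi(\beta_j). \tag{3.1}$$

*If $A$ is monotone on $C$ and $p_j$ is the unique point of $\mathrm{VI}(C,T_j)$, then also*

$$\|x_{n+1}-p_j\|^2\le\Big(1-\frac{\sigma_n}4\Big)\|x_n-p_j\|^2,\qquad\|p_j-p\|^2\le2\Phi_0(\beta_j). \tag{3.2}$$

*Proof* Drop the indices, and write $x^+=x_{n+1}$, $e=\|x-y\|$ and $w=(x-x^+)/\chi$. Steps 1–3 give

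$$w\in Ty+N_C(y),\qquad \|x^+-y\|\le\frac e2,\qquad \|w\|\le\frac{3e}{2\chi}.$$

For every $v\in C$,

$$\begin{aligned}\|x^+-v\|^2&=\|x-v\|^2-e^2+\|x^+-y\|^2-2\chi\langle w,y-v\rangle\\&\le\|x-v\|^2-\tfrac34e^2-2\chi\langle Ty,y-v\rangle.\end{aligned} \tag{3.3}$$

Take $v=p$. By (C2), (2.2) and $\chi\beta=\sigma$,

$$\|x^+-p\|^2\le\|x-p\|^2-\tfrac34e^2-\sigma\|y-p\|^2+\sigma d(R)+\sigma R\,r(y). \tag{3.4}$$

Since $w-(\beta/\psi)Fy\in Ay+N_C(y)$, we have $r(y)\le3e/(2\chi)+\beta(G+\kappa\|y-p\|)$. Young's inequality yields

$$\sigma R\,r(y)\le\tfrac14e^2+\tfrac94\beta^2R^2+\sigma\beta GR+\tfrac\sigma2\|y-p\|^2+\tfrac\sigma2(\kappa\beta R)^2.$$

By Lemma 3.1 and $\kappa\ge1$,

$$\tfrac94\beta^2R^2=\frac{9\sigma\beta R^2}{4\chi}\le9\sigma\beta LR^2+9\sigma(\kappa\beta R)^2.$$

Moreover, $\frac12e^2+\frac\sigma2\|y-p\|^2\ge\frac\sigma4\|x-p\|^2$ because $\sigma\le1$. Inserting these estimates in (3.4) and minimizing over $R$ proves (3.1).

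If $A$ is monotone on $C$, then $\langle Ty,y-p_j\rangle\ge\beta\|y-p_j\|^2$. So (3.3) with $v=p_j$ gives the first part of (3.2).

The second part is the usual estimate for Lavrentiev regularization (compare [17]). From $\langle Tp_j,p_j-p\rangle\le0$ and (C2) we get $\langle Fp_j,p_j-p\rangle\le0$. Also $r(p_j)\le\beta(G+\kappa\|p_j-p\|)$. Hence (2.2) gives

$$\|p_j-p\|^2\le d(R)+\beta GR+\tfrac12(\kappa\beta R)^2+\tfrac12\|p_j-p\|^2$$

for every $R\ge0$, as required. □

**Theorem 3.1** *Let (C1)–(C3) hold. The iterates of Algorithm 3.1 satisfy*

$$\|x_n-p\|\le32\sqrt{\Phi(\tau_n)}+(\tau_n/\beta_0)^2\|x_1-p\|,\qquad\forall n\ge1. \tag{3.5}$$

*Under (C4) or (EB), the right-hand side tends to zero. If $A$ is monotone on $C$, then (3.5) holds with $\Phi_0$ in place of $\Phi$.*

*Proof* Let $D_j$ be the distance from $p$ to the first iterate of stage $j$. Put $E_j=\sqrt{40\Phi(\beta_j)}$, using $\Phi_0$ in the monotone case. We argue in three steps.

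**Claim 1.** An iterate $x$ reached in stage $j$ at clock value $t$ satisfies $\|x-p\|\le e^{-t/8}D_j+E_j$.

Iterating (3.1) gives $\|x-p\|^2\le e^{-t/4}D_j^2+E_j^2$. In the monotone case, (3.2) gives $\|x-p\|\le e^{-t/8}D_j+2\|p_j-p\|$, and $2\|p_j-p\|\le E_j$.

**Claim 2.** Inequality (3.5) holds.

Since $e^{-12/8}<1/4$, Claim 1 yields $D_{j+1}\le D_j/4+E_j$. The definitions of $\Phi$ and $\Phi_0$ give $E_j\le2E_{j+1}$. By induction, $D_j\le4^{-j}D_0+4E_j$. Thus every iterate of stage $j$ satisfies

$$\|x_n-p\|\le(\beta_j/\beta_0)^2D_0+5E_j.$$

Now use $\beta_j\le\tau_n$ and $5\sqrt{40}<32$.

**Claim 3.** The bound tends to zero.

We have $\tau_n\to0$, so $\limsup_n\Phi(\tau_n)\le\inf_Rd(R)$. This infimum is zero by Lemma 2.2. □

For $\varepsilon>0$, define a condition number and an iteration count by

$$K_\varepsilon:=\frac{L\,\varepsilon^2/G}{\varrho(\varepsilon^2/G)},\qquad N_\varepsilon:=\Big(\frac{GK_\varepsilon}{\varepsilon}\Big)^2=\Big(\frac{L\varepsilon}{\varrho(\varepsilon^2/G)}\Big)^2. \tag{3.6}$$

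**Corollary 3.1** *Let (C1)–(C3) and (EB) hold. There are an absolute constant $c$ and an index $n_0$, depending only on $\kappa$, $L/\beta_0$ and an upper bound for $\|x_1-p\|/G$, such that the following hold whenever $K_\varepsilon\ge1$.*

*(i) $\|x_n-p\|\le c\varepsilon$ for all $n\ge\max\{n_0,N_\varepsilon\}$.*

*(ii) If $A$ is monotone on $C$ and $\varepsilon\le G/\kappa$, the same is true for all $n\ge\max\{n_0,N_\varepsilon/K_\varepsilon\}$.*

*In the Hölder case, $N_\varepsilon=(L/\mu)^2G^{2q}\varepsilon^{-(4q-2)}$ and $\|x_n-p\|=O(n^{-1/(4q-2)})$. For monotone $A$, the rate is $O(n^{-1/(2q)})$.*

*Proof* Choose $n_0\ge\kappa^2$ so that, for $n\ge n_0$, we have $\tau_n\le401L/n$ and the last term of (3.5) is at most $G/\sqrt n$. For $R=2GK_\varepsilon/L$, Lemma 2.2(ii) gives $d(R)\le2\varepsilon^2$. Hence, with an absolute constant $c'$,

$$\|x_n-p\|^2\le c'\Big(\varepsilon^2+\frac{G^2K_\varepsilon}n+\frac{G^2K_\varepsilon^2}n+\frac{\kappa^2G^2K_\varepsilon^2}{n^2}\Big).$$

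The third term is absent in the monotone case. Both assertions follow. In the Hölder case we may decrease $\mu$ to ensure $K_\varepsilon\ge1$ for small $\varepsilon$. □

The function $d$ also controls the algorithm of [1], which has the form

$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(u_n-\chi_nAu_n),\\ g_n=u_n-y_n-\chi_n(Au_n-Ay_n),\\ z_n=u_n-\phi\,\langle u_n-y_n,g_n\rangle\,g_n/\|g_n\|^2,\qquad x_{n+1}=z_n-\lambda_nFz_n,\\ \chi_{n+1}=\min\{\nu\|u_n-y_n\|/\|Au_n-Ay_n\|,\ \chi_n+\zeta_n\}.\end{cases} \tag{3.7}$$

Here $\phi\in(0,2)$, $\nu\in(0,1)$, $\chi_1>0$, and $\zeta_n\ge0$ is summable. The inertial factor is chosen so that $\|u_n-x_n\|\le\alpha_n$ for a prescribed sequence $\{\alpha_n\}$. We set $z_n=u_n$ if $g_n=0$, and read the last quotient as $+\infty$ if $Au_n=Ay_n$. For Lipschitz $A$, the sequence $\{\chi_n\}$ is bounded away from zero and has summable increases, so it has a positive limit.

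**Theorem 3.2** *Let (C1)–(C3) hold. In (3.7), take $\alpha_n=O(n^{-2})$ and $\lambda_n=a/(n+b)$ with $a\psi>1$ and $b\ge0$. Then there is a constant $M$, depending on the problem, the parameters and the initial points, such that*

$$\|x_n-p\|^2\le\inf_{R\ge0}\Big\{d(R)+\frac{M(1+R^2)}n\Big\},\qquad\forall n\ge1.$$

*The bound tends to zero under (C4). Under a Hölder error bound, $\|x_n-p\|=O(n^{-1/(4q-2)})$.*

*Proof* All constants and thresholds below are independent of $R$. Put $e_n=\|u_n-y_n\|$ and fix $\nu'\in(\nu,1)$. For large $n$ we have $\chi_n\|Au_n-Ay_n\|\le\nu'e_n$, so

$$\langle u_n-y_n,g_n\rangle\ge(1-\nu')e_n^2,\qquad\|g_n\|\le2e_n.$$

Also $g_n/\chi_n\in Ay_n+N_C(y_n)$, whence $\langle g_n,y_n-p\rangle\ge0$. With $c_0=\phi(2-\phi)(1-\nu')^2/4$, it follows that

$$\|z_n-p\|^2\le\|u_n-p\|^2-c_0e_n^2,\qquad\|z_n-y_n\|\le3e_n,\qquad r(y_n)\le2e_n/\chi_n.$$

For large $n$, the mapping $I-\lambda_nF$ is $(1-\psi\lambda_n/2)$-Lipschitz continuous. Therefore

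$$\|x_{n+1}-p\|\le(1-\psi\lambda_n/2)\|x_n-p\|+\alpha_n+\lambda_n\|Fp\|,$$

and $\{x_n\},\{u_n\},\{y_n\},\{z_n\}$ are bounded. The function $x\mapsto\langle Fx,x-p\rangle$ is Lipschitz continuous on bounded sets. Using (2.2) at $y_n$, we obtain for large $n$

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|z_n-p\|^2-2\lambda_n\langle Fy_n,y_n-p\rangle+M_1(\lambda_ne_n+\lambda_n^2)\\&\le(1-\psi\lambda_n)\|u_n-p\|^2+\psi\lambda_nd(R)-c_0e_n^2+M_2(1+R)\lambda_ne_n+M_1\lambda_n^2\\&\le(1-\psi\lambda_n)\|x_n-p\|^2+\psi\lambda_nd(R)+\frac{M_3(1+R^2)}{(n+b)^2}.\end{aligned}$$

So $h_n=(\|x_n-p\|^2-d(R))_+/(1+R^2)$ eventually satisfies

$$h_{n+1}\le\Big(1-\frac{a\psi}{n+b}\Big)h_n+\frac{M_3}{(n+b)^2}.$$

Take $M\ge M_3/(a\psi-1)$ large enough to cover the initial indices. Induction gives $h_n\le M/(n+b)$. The remaining assertions follow from Lemma 2.2, with $\Delta=n^{-1/(2q-1)}$ in the Hölder case. □

**Remark 3.2** For large $b$, the parameters of Theorem 3.2 are admissible in [1]. That theorem thus adds a rate to [1, Theorem 3.1] without restricting the problem. Theorem 3.1 supplies, in addition, the explicit dependence on the data that we match in the next section.

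## 4 Worst-case examples

Throughout this section $\dim\mathcal H=\infty$. Fix $L,G>0$ and a growth function $\varrho$. Let $\mathcal P$ be the class of problems such that:

- (C1)–(C4) hold, and $A$ is sequentially weakly continuous;
- $F=I-x^\circ$ for some $x^\circ\in\mathcal H$, and $\max\{\|p\|,\|Fp\|\}\le G$;
- $r(y)\ge\varrho(\operatorname{dist}(y,S))$ for all $y\in C$.

Let $\mathcal P_0$ be the subclass in which $A$ is pseudomonotone on $\mathcal H$. Every problem in $\mathcal P_0$ satisfies the assumptions of [1].

A *deterministic method* knows $L,G,\varrho$ and $F$. It chooses points $u_1,u_2,\ldots\in\mathcal H$ and receives $(Au_k,P_Cu_k)$ in its $k$-th *oracle call*. The queries and the output may be arbitrary functions of the earlier answers. We use the resisting oracle technique [18] in its zero-chain form [19], for which we first build three finite-dimensional mappings.

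Fix $N\ge4$ and $\Delta>0$. Write $x=(z,\xi)\in\mathbb R\times\mathbb R^N$, $\mathbf 1=(1,\dots,1)$ and $Q=[0,\Delta]\times\mathbb R^N_+$. For a mapping $B$ on $\mathbb R^{1+N}$, let $\Sigma=\mathrm{VI}(Q,B)$ and let $r_B$ be the residual. For $s\ge2$, call $B$ an *$(s,\Gamma)$-chain* if:

- (P1) $B$ is $1$-Lipschitz continuous, and $\langle By,y-x\rangle\ge0$ for $y\in Q$ and $x\in\Sigma$;
- (P2) if $\xi_i=0$ for all $i\ge k$, then the $\xi$-components of $Bx$ with index greater than $k$ vanish;
- (P3) $\Sigma$ contains $\{0\}\times\mathbb R^N_+$ and $(\Delta,(\Delta/s)\mathbf 1)$, and $\sum_i\xi_i\ge Nz/s$ on $\Sigma$;
- (P4) $r_B(x)\ge\operatorname{dist}(x,\Sigma)/\Gamma$ on $Q$.

In each example and for each $x\in Q$, the vector $Bx$ has a nonnegative $z$-component and nonpositive $\xi$-components, and it vanishes if $z=0$. Thus $-Bx$ is a feasible direction at $x$. Also, $(0,\xi)\in\Sigma$. Consequently,

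$$r_B(x)=\|Bx\|,\qquad\operatorname{dist}(x,\Sigma)\le z,\qquad\forall x\in Q. \tag{4.1}$$

**Example 4.1** *For every $s\ge2$ there is an $(s,88s)$-chain.*

*Proof* Define $a_i$ by $\langle a_i,x\rangle=z/s-\xi_i$. Put $H_i=\{x:\langle a_i,x\rangle\le0\}$ and $\Sigma_0=Q\cap\bigcap_iH_i$. Let $\Pi_0=I$ and $\Pi_i=P_{H_i}\Pi_{i-1}$. For $x\in Q$ set

$$h_i(x)=\Pi_{i-1}x-\Pi_ix,\qquad D_i(x)=\|x-\Pi_ix\|,\qquad\tau=\frac z{2s}.$$

Each $h_i$ is a nonnegative multiple of $a_i$. The $i$-th projection can only lower $z$ and raise $\xi_i$, and it preserves $Q$. It follows that $\Pi_Nx\in\Sigma_0$, that $\|h_i\|\le2\tau$, and that $h_i\ne0$ implies $x\notin H_i$. Since $\langle a_i,a_j\rangle\ge0$,

$$\Big\|\sum_i c_ih_i\Big\|\le\Big\|\sum_i c_i'h_i\Big\|\quad\text{whenever }|c_i|\le c_i'\text{ for all }i. \tag{4.2}$$

Put $w_i=(1-D_{i-1}/\tau)_+$ if $z>0$, and $w_i=0$ if $z=0$. These weights lie in $[0,1]$ and are nonincreasing in $i$. Define $B_1x=\sum_iw_ih_i$ on $Q$, and $B=\frac1{11}B_1P_Q$.

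*Lipschitz continuity.* Let $x,x'\in Q$, $\delta=\|x-x'\|$ and $\tau\ge\tau'$. Write

$$B_1x-B_1x'=\sum_iw_i(x)\big(h_i(x)-h_i(x')\big)+\sum_i\big(w_i(x)-w_i(x')\big)h_i(x').$$

Each $I-\Pi_i$ is $2$-Lipschitz continuous, so summation by parts bounds the first sum by $2\delta$. The second sum vanishes if $\tau'=0$. Otherwise,

$$|w_i(x)-w_i(x')|\le\min\Big\{1,\frac{2\delta+\tau-\tau'}{\tau}\Big\}\le\min\Big\{1,\frac{9\delta}{4\tau}\Big\}.$$

If $w_i(x)>0$, then $D_i(x)\le3\tau$, and likewise at $x'$. So $D_i(x')\le3\tau+2\delta$ at the last index where either weight is positive. By (4.2), the second sum has norm at most $9\delta$. Thus $B_1$ is $11$-Lipschitz continuous.

*Residual.* Clearly $B_1=0$ on $\Sigma_0$. For $z>0$, let $k$ be the first index with $D_k\ge\tau/2$, or $k=N$ if there is none. Then $w_i\ge1/2$ for $i\le k$. By (4.2) and $\operatorname{dist}(x,\Sigma_0)\le z$,

$$\|B_1x\|\ge\tfrac12D_k\ge\tfrac12\min\Big\{\frac z{4s},\operatorname{dist}(x,\Sigma_0)\Big\}\ge\frac{\operatorname{dist}(x,\Sigma_0)}{8s}.$$

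Hence $\Sigma=\Sigma_0$, and (P3) and (P4) hold. Only normals of constraints violated at $x$ occur in $B_1x$, which completes (P1).

Finally, if $x\in Q$ and $\xi_k=0$, then $D_k\ge\operatorname{dist}(x,H_k)\ge\tau$. So $w_i=0$ for $i>k$. Since $P_Q$ preserves zero coordinates, (P2) follows. □

The second example consists of normals to a nested family of convex sets. Such fields are a familiar source of generalized monotone mappings (see [20]). The difficulty is to obtain Lipschitz continuity together with (P2) and (P4).

**Example 4.2** *For every $s\ge2$ there is an $(s,21s\log(2N))$-chain that is pseudomonotone on $\mathbb R^{1+N}$.*

*Proof* Put $\ell=\log(2N)$ and $\lambda=s\ell$, so that $\lambda\ge2\ell\ge4$. For $t\in[0,N]$ let $w_i(t)=\min\{1,(t-i+1)_+\}$. For $z>0$ put $\eta=\xi/z$, with positive and negative parts $\eta^\pm\ge0$, and define

$$f_t(x)=\|\eta^-\|^2+\sum_{i=1}^Nw_i(t)\big(e^{-\lambda\eta_i}+e^{-\ell}\big).$$

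The function $z(f_t-1)$ is the perspective of a convex $C^1$ function. Hence

$$\Omega_t:=\overline{\{x:z>0,\ f_t(x)\le1\}}=\{x:z>0,\ f_t(x)\le1\}\cup\big(\{0\}\times\mathbb R_+^N\big)$$

is closed and convex. The equality holds because $f_t\le1$ forces $\|\xi^-\|\le z$, while $f_N(z,\xi+(z/s)\mathbf 1)\le1$ for $\xi\ge0$. These sets decrease with $t$, and $\Omega_0=\{x:\|\xi^-\|\le z\}\supset Q$.

For $x\in\Omega_0\setminus\Omega_N$ there is a unique $t(x)\in[0,N)$ with $f_{t(x)}(x)=1$. It is locally Lipschitz in $x$, since $f_{t'}-f_t\ge e^{-\ell}(t'-t)$ for $t'\ge t$ and the $f_t$ are locally Lipschitz uniformly in $t$. With $t=t(x)$, set

$$\pi_i=w_i(t)e^{-\lambda\eta_i},\qquad v=2\eta^-+\lambda\pi,\qquad V=z\nabla f_t(x)=\big(\langle v,\eta\rangle,-v\big).$$

By Claim 1 below, $V\ne0$. Define $B_2=0$ on $\Omega_N$ and

$$B_2x=\min\Big\{\frac z\lambda,\operatorname{dist}(x,\Omega_N)\Big\}\frac V{\|V\|}\quad\text{on }\Omega_0\setminus\Omega_N.$$

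Finally, put $P=P_{\Omega_0}$ and $B=\frac1{21}(I-P+B_2P)$. The symbol $\circ$ denotes the componentwise product.

**Claim 1.** On $\Omega_0\setminus\Omega_N$ we have $\|V\|\ge1/5$ and

$$\lambda\|\pi\|\le\|V\|,\qquad\lambda\|\pi\circ\eta\|\le3\|V\|,\qquad\lambda\sum_i\pi_i\eta_i^2\le5\|V\|. \tag{4.3}$$

From $f_t=1$ and $Ne^{-\ell}=1/2$ we get $\frac12\le\|\eta^-\|^2+\sum_i\pi_i\le1$. Both summands of $v$ are nonnegative, so $2\|\eta^-\|\le\|v\|$ and $\lambda\|\pi\|\le\|v\|$.

At most one weight lies strictly between $0$ and $1$. If $w_i=1$, then $\lambda\eta_i=-\log\pi_i\ge1-\pi_i\ge0$. Therefore

$$\langle v,\eta^+\rangle\ge\sum_{w_i=1}\pi_i(1-\pi_i)\ge\sum_i\pi_i-2\|\pi\|\ge\tfrac12-\|v\|.$$

Since $\langle v,\eta^-\rangle\le\|v\|$, we obtain $\frac12\le\langle v,\eta\rangle+2\|v\|\le\sqrt5\|V\|$. We also obtain

$$\sum_iv_i|\eta_i|=\langle v,\eta\rangle+2\langle v,\eta^-\rangle\le3\|V\|.$$

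So the indices with $|\eta_i|\le1$ contribute at most $\|V\|$ and $3\|V\|$ to the last two quantities in (4.3). All other indices have $\eta_i>1$, and then $\pi_i\eta_i\le\pi_i\eta_i^2\le e^{-\lambda}$. They contribute at most

$$\lambda Ne^{-\lambda}\le\tfrac12\lambda e^{-\lambda/2}\le 1/e\le2\|V\|.$$

**Claim 2.** $B$ is $1$-Lipschitz continuous.

Move along a segment in $\Omega_0\setminus\Omega_N$ with unit velocity $\dot x=(\dot z,\dot\xi)$. Let a prime denote $z$ times the derivative, which exists almost everywhere. Then

$$\eta'=\dot\xi-\dot z\eta,\qquad\langle v,\eta'\rangle=-\langle V,\dot x\rangle.$$

The vector $(\eta^-)'$ is supported where $\eta_i<0$, and $\|\eta^-\|\le1$. Hence $\|(\eta^-)'\|\le2$ and $|\langle(\eta^-)',\eta\rangle|\le2$.

Differentiating $f_{t(x)}(x)=1$ gives $\sum_iw_i'(e^{-\lambda\eta_i}+e^{-\ell})=\langle v,\eta'\rangle$. The $w_i'$ have a common sign, so

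$$\sum_i|w_i'|\big(e^{-\lambda\eta_i}+e^{-\ell}\big)\le\|V\|.$$

Put $g_i=w_i'e^{-\lambda\eta_i}$. Since $|\eta_i|e^{-\lambda\eta_i}\le e^{-\lambda\eta_i}+e^{-\ell}$ for $\eta_i\ge-1$, both $\|g\|$ and $|\langle g,\eta\rangle|$ are at most $\|V\|$. Now

$$v'=2(\eta^-)'-\lambda^2\pi\circ\eta'+\lambda g.$$

Using (4.3) and $4\le5\lambda\|V\|$, we find

$$\begin{aligned}\|v'\|&\le4+\lambda^2\|\pi\|+\lambda^2\|\pi\circ\eta\|+\lambda\|V\|\le10\lambda\|V\|,\\ |\langle v,\eta\rangle'|&\le4+\lambda^2\|\pi\circ\eta\|+\lambda^2\sum_i\pi_i\eta_i^2+\lambda\|V\|+\|V\|\le15\lambda\|V\|.\end{aligned}$$

Thus $\|V'\|\le19\lambda\|V\|$, and $V/\|V\|$ moves with speed at most $19\lambda/z$. The scalar factor in $B_2$ is $1$-Lipschitz continuous and at most $z/\lambda$. So $B_2$ moves with speed at most $20$.

Moreover, $B_2$ is continuous on $\Omega_0$, because $\|B_2x\|\le\operatorname{dist}(x,\Omega_N)$. Any segment meets the convex set $\Omega_N$ in a possibly empty subsegment. Hence $B_2$ is $20$-Lipschitz continuous on $\Omega_0$. The claim follows since $P$ and $I-P$ are nonexpansive.

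**Claim 3.** $B$ is pseudomonotone on $\mathbb R^{1+N}$.

For $t<0$ put $\Omega_t=\{x:\operatorname{dist}(x,\Omega_0)\le-t\}$. For $x\notin\Omega_0$ put $t(x)=-\operatorname{dist}(x,\Omega_0)$. For such $x$, either $B_2Px=0$, or $t(Px)=0$ and the normal cone of $\Omega_0$ at $Px$ is the ray spanned by $V(Px)$. In both cases $Bx$ is a positive multiple of $x-Px$.

Consequently, for every $x\notin\Omega_N$, the vector $Bx$ is a nonzero outer normal to $\Omega_{t(x)}$ at $x$. The definitions also show that if $x,y\notin\Omega_N$ and $t(x)<t(y)$, then $y\in\operatorname{int}\Omega_{t(x)}$.

Suppose that $\langle By,y-x\rangle<0$. Then $y\notin\Omega_N$ and $x\notin\Omega_{t(y)}$. So $x\notin\Omega_N$ and $t(x)<t(y)$. Hence $y\in\operatorname{int}\Omega_{t(x)}$, which gives $\langle Bx,y-x\rangle<0$. This proves the claim, and with Claim 2 it proves (P1).

**Claim 4.** (P2)–(P4) hold.

The projection $P$ preserves zero $\xi$-coordinates, because $\Omega_0$ is invariant under setting such a coordinate to zero. If $x\in\Omega_0\setminus\Omega_N$ and $\xi_i=0$ for $i\ge k$, then $f_k(x)>1$. Thus $t(x)<k$ and $v_i=0$ for $i>k$. This gives (P2).

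On $Q$ we have $B=B_2/21$ and $\eta\ge0$. So (4.1) applies, and $\Sigma=Q\cap\Omega_N$. A point of $Q$ with $z>0$ lies in $\Sigma$ exactly when $\frac1N\sum_ie^{-\lambda\eta_i}\le e^{-\ell}$. Jensen's inequality now gives (P3).

Points of $\Omega_N$ have $\xi\ge0$, so $P_Q$ can only lower their $z$-coordinate. It therefore maps $\Omega_N$ into $\Sigma$. Hence $\operatorname{dist}(x,\Sigma)\le\min\{z,\operatorname{dist}(x,\Omega_N)\}$ for $x\in Q$, and $r_B(x)\ge\operatorname{dist}(x,\Sigma)/(21\lambda)$. □

The last example is needed only when $K_\varepsilon$ is at most logarithmic in $N_\varepsilon$.

**Example 4.3** *There is a monotone $(2,12)$-chain.*

*Proof* Take $a_i$ and $\Sigma_0$ from Example 4.1 with $s=2$. Put $M_0=0$ and

$$M_i(x)=\max\{M_{i-1}(x),\langle a_i,x\rangle\},\qquad B_3x=\sum_i\big(M_i(x)-M_{i-1}(x)\big)a_i.$$

This mapping is continuous and piecewise linear. Each nonzero linear piece has the form

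$$\Lambda h=\sum_{j=1}^k(c_j-c_{j-1})a_{i_j},\qquad c_0=0,\quad c_j=\langle a_{i_j},h\rangle,\quad i_1<\dots<i_k.$$

Thus $\langle\Lambda h,h\rangle=\sum_j(c_j-c_{j-1})c_j\ge0$. For $h=(z,\xi)$, the $z$-component of $\Lambda h$ is $c_k/2$, and its $\xi$-part has norm at most $|z|/2+2\|\xi\|$. Hence $B=B_3/3$ is monotone and $1$-Lipschitz continuous.

For $x\in Q$, lowering $z$ by $2M_N(x)\le z$ produces a point of $\Sigma_0$. So $\|B_3x\|\ge M_N(x)/2\ge\operatorname{dist}(x,\Sigma_0)/4$. Since $B_3=0$ on $\Sigma_0$, we get $\Sigma=\Sigma_0$, (P1), (P3) and (P4). If $\xi_i=0$ for $i\ge k$, then $M_i=M_k$ for $i>k$, which gives (P2). □

**Theorem 4.1** *Let $\dim\mathcal H=\infty$, $0<\varepsilon\le G/2$ and $K_\varepsilon\ge200$. Consider a deterministic method that makes at most $n$ oracle calls and returns $\hat x$.*

*(i) If $n\le10^{-5}N_\varepsilon$, then $\|\hat x-p\|>\varepsilon/3$ for some problem in $\mathcal P$.*

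*(ii) If $n\le10^{-5}N_\varepsilon/\log^2N_\varepsilon$, then $\|\hat x-p\|>\varepsilon/3$ for some problem in $\mathcal P_0$.*

*Proof* For a number $s\ge2$ to be chosen, put

$$\Delta=\frac{\varepsilon^2}G,\qquad m=\frac\Delta s,\qquad N=\Big\lfloor\frac{s^2G^2}{2\varepsilon^2}\Big\rfloor\ge8.$$

Then $\varepsilon^2/4\le Nm^2\le\varepsilon^2/2$. Let $B$ be an $(s,\Gamma)$-chain with $\Gamma\le K_\varepsilon$. Given orthonormal vectors $e_0,\dots,e_N$, define $U(z,\xi)=ze_0+\sum_i\xi_ie_i$ and

$$A=L\,UBU^*,\qquad C=\{x:U^*x\in Q\},\qquad x^\circ=(\Delta+G/2)e_0.$$

**Claim 1.** This problem lies in $\mathcal P$ and has solution $p=U(\Delta,m\mathbf 1)$. It lies in $\mathcal P_0$ if $B$ is pseudomonotone.

We have $S=\{x:U^*x\in\Sigma\}$ and $r(y)=L\,r_B(U^*y)$. Condition (C2) and pseudomonotonicity pass from $B$ to $A$. For $y\in C$, (4.1) gives $t:=\operatorname{dist}(y,S)=\operatorname{dist}(U^*y,\Sigma)\le\Delta$. Therefore

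$$r(y)\ge\frac{Lt}{K_\varepsilon}=\frac{t\varrho(\Delta)}\Delta\ge\varrho(t).$$

This also implies (C4). Since $U^*$ has finite rank, $A$ is sequentially weakly continuous.

The proposed point $p$ lies in $S$ by (P3). For $x\in S$ with $U^*x=(z,\xi)$, (P3) also gives

$$\langle p-x^\circ,x-p\rangle=\frac G2(\Delta-z)+m\Big(\sum_i\xi_i-Nm\Big)\ge(\Delta-z)\Big(\frac G2-\frac{Nm^2}\Delta\Big)\ge0.$$

Finally, $\|p\|^2=\Delta^2+Nm^2$ and $\|Fp\|^2=G^2/4+Nm^2$ are at most $G^2$.

**Claim 2.** If $n\le s^2G^2/(8\varepsilon^2)$, the vectors $e_i$ can be chosen so that $\|\hat x-p\|>\varepsilon/3$.

We may assume that the method makes exactly $n$ calls. Note that $n\le N/2$. Fix $e_0$, and hence $F$, in advance. When the method submits $u_k$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and $u_1,\dots,u_k$.

All later $e_i$ will be orthogonal to $u_k$ as well, so $U^*u_k$ has $\xi_i=0$ for $i\ge k$. By (P2), $Au_k$ is determined by $e_0,\dots,e_k$. So is $P_Cu_k=u_k+U(P_Q-I)U^*u_k$. The answers are therefore consistent with every such completion of the orthonormal system.

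Once the output is known, choose $e_{n+1},\dots,e_N$ orthogonal also to $\hat x$. Then

$$\|\hat x-p\|^2\ge(N-n)m^2\ge\varepsilon^2/8>\varepsilon^2/9.$$

**Claim 3.** Suitable $s$ and $B$ exist.

For (i), use Example 4.1 with $s=K_\varepsilon/100$. Then $s^2G^2/(8\varepsilon^2)\ge10^{-5}N_\varepsilon$.

For (ii), suppose first that $K_\varepsilon\ge200\log N_\varepsilon$. Use Example 4.2 with $s=K_\varepsilon/(100\log N_\varepsilon)$. Since $2N\le N_\varepsilon$, we have $\Gamma\le K_\varepsilon$. Moreover, $s^2G^2/(8\varepsilon^2)\ge10^{-5}N_\varepsilon/\log^2N_\varepsilon$.

If $K_\varepsilon<200\log N_\varepsilon$, then $10^{-5}N_\varepsilon/\log^2N_\varepsilon\le0.4\,G^2/\varepsilon^2$. In this case Example 4.3, with $s=2$, suffices. □

**Remark 4.1** On $\mathcal P$, run Algorithm 3.1 with $x_1=0$ and $\beta_0=L$. Then $n_0$ in Corollary 3.1 is absolute, and each iteration costs three oracle calls. Let $\varrho(t)=\mu t^q$, with $L/\mu\ge200$ if $q=1$. As $\varepsilon\to0$, the worst-case number of calls that the best deterministic method needs for $\|\hat x-p\|\le\varepsilon$ behaves as follows.

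(i) On $\mathcal P$, it has order exactly $(L/\mu)^2G^{2q}\varepsilon^{-(4q-2)}$, with constants depending only on $q$.

(ii) On $\mathcal P_0$, it has the same order up to a factor $O(\log^2(1/\varepsilon))$. In particular, no deterministic choice of inertia, step size or linesearch improves the worst-case exponent.

(iii) On the monotone members of $\mathcal P_0$, it is $O(\varepsilon^{-2q})$. Since $4q-2>2q$ for $q>1$, this bound cannot be extended to pseudomonotone mappings.

## 5 Conclusions

We have turned the strong convergence theorem of [1] into an estimate for every iterate, under weaker assumptions on the problem. Under a Hölder error bound of order $q$, with $L/\mu\ge200$ when $q=1$, the optimal complexity exponent for deterministic methods in infinite dimensions is $4q-2$. Algorithm 3.1 attains it without knowing the error bound or the Lipschitz constants.

As usual in worst-case complexity, the hard instance depends on the method and on the accuracy. We have not decided whether the squared logarithm can be removed for mappings that are pseudomonotone on the whole space, and our lower bounds do not cover randomized methods.

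## References

1. Tan, B., Li, S., Qin, X.: An accelerated extragradient algorithm for bilevel pseudomonotone variational inequality problems with application to optimal control problems. RACSAM **115**, 174 (2021)
2. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. Elsevier (2001)
3. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
4. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
5. Thong, D.V., Triet, N.A., Li, X.H., Dong, Q.L.: Strong convergence of extragradient methods for solving bilevel pseudo-monotone variational inequality problems. Numer. Algorithms **83**, 1123–1143 (2020)
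6. Tan, B., Liu, L., Qin, X.: Self adaptive inertial extragradient algorithms for solving bilevel pseudomonotone variational inequality problems. Jpn. J. Ind. Appl. Math. **38**, 519–543 (2021)
7. Körnlein, D.: Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517
8. Hieu, D.V., Moudafi, A.: Regularization projection method for solving bilevel variational inequality problem. Optim. Lett. **15**, 205–229 (2021)
9. Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511
10. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
11. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
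12. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451
13. Solodov, M.V., Svaiter, B.F.: A new projection method for variational inequality problems. SIAM J. Control Optim. **37**, 765–776 (1999)
14. Geissler, J., Hofmann, B.: A new approach to source conditions in regularization with general residual term. arXiv:0906.3438
15. Flemming, J.: There always is a variational source condition for nonlinear problems in Banach spaces. arXiv:1709.05809
16. Nesterov, Y.: Gradient methods for minimizing composite functions. Math. Program. **140**, 125–161 (2013)
17. Hofmann, B., Kaltenbacher, B., Resmerita, E.: Lavrentiev's regularization method in Hilbert spaces revisited. arXiv:1506.01803
18. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
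19. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
20. Aussel, D., Hadjisavvas, N.: Adjusted sublevel sets, normal operator, and quasi-convex programming. SIAM J. Optim. **16**, 358–367 (2005)
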